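# A PERCEPTRON-STYLE PROOF OF THE PREDICTION LOSS BOUND FOR STRUCTURED PEGASOS WITH THE AVERAGED SUM LOSS

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the bound of Mančev and Todorović on the cumulative prediction loss of the restricted Pegasos algorithm. It consists of one inequality for a single example and one induction. It needs no regret theorem for strongly convex functions, no estimate of the sub-gradients of the regularized objective, and no duality or other information about the optimal parameters. The bound comes out with a smaller constant and holds against every comparison vector, with or without projection. Without projection, the same calculation also removes the logarithmic factor.

**Keywords:** structured classification, support vector machines, Pegasos, perceptron, mistake bounds.

## 1. Introduction

An online structured classifier predicts an output, sees the correct one and updates its parameters. Its basic guarantee is a bound on the total cost of its predictions. For the perceptron, such bounds follow from expanding the squared norm of the parameter vector (Novikoff, 1962; Collins, 2002; Mohri and Rostamizadeh, 2013). For sub-gradient methods on a regularized hinge loss (Ratliff *et al.*, 2006), they are usually deduced from the logarithmic regret bound for strongly convex functions (Hazan *et al.*, 2007).

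Mančev and Todorović (2014) take the second route for a version of Pegasos (Shalev-Shwartz *et al.*, 2011) that averages the hinge losses of several structures. Their main result, Theorem 2 of that paper, rests on four steps:

1. the regret bound for projected sub-gradient descent on strongly convex functions, which they quote;
2. bounds on the iterates, and hence on the sub-gradients, with and without projection;
3. a strong duality argument placing the optimal parameters inside the projection ball;
4. a comparison of the prediction loss with the hinge loss.

The shortest treatment of the first two steps known to us is the one presented by Lacoste-Julien *et al.* (2012, Section 3.1 and Appendix A). Using it still leaves all four steps to be carried out.

A link between the two routes was noted by Panagiotakopoulos and Tsampouka (2013). They rescale binary Pegasos without projection into a perceptron with a growing margin threshold, and use this to bound the iterates and to obtain a stopping criterion. We borrow their change of variables. Our quadratic potential is also standard: it is the usual weighted squared distance minus a term independent of the iterate, and its quadratic part appears in the primal–dual analysis of Shalev-Shwartz and Kakade (2008). The general idea of exploiting the slack between a prediction loss and its surrogate is used, for a different algorithm, by van der Hoeven (2020).

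In this paper we carry the perceptron argument through to the full theorem, using two observations that we have not found in earlier analyses of Pegasos. First, the comparison in step 4 survives when the current parameters are shrunk towards zero. This controls the cross term in the perceptron expansion directly, so steps 1 and 2 are not needed. Second, a projection can be absorbed by shrinking the comparison vector by the same factor, which removes step 3.

Section 2 fixes the notation and Section 3 describes the algorithm. Section 4 contains the proofs, and Section 5 concludes.

## 2. Problem definition

Let $(\boldsymbol x^n,\boldsymbol y^n)$, $n=1,\dots,N$, be examples, where $\boldsymbol y^n$ belongs to a finite set $\mathscr Y(\boldsymbol x^n)$ of structures. Given a feature map $\mathbf F$ and a cost function $L$, put

$$\Delta\mathbf F_n(\boldsymbol y)=\mathbf F(\boldsymbol x^n,\boldsymbol y^n)-\mathbf F(\boldsymbol x^n,\boldsymbol y).$$

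The *hinge loss* of a structure $\boldsymbol y$ under parameters $\mathbf w$ is

$$\ell_n(\mathbf w,\boldsymbol y)=\max\bigl(0,\;L(\boldsymbol y^n,\boldsymbol y)-\mathbf w^{\mathsf T}\Delta\mathbf F_n(\boldsymbol y)\bigr).$$

Throughout, $\lambda>0$ is the regularization parameter. Like Mančev and Todorović (2014), we assume that

$$\|\Delta\mathbf F_n(\boldsymbol y)\|\le R,\qquad L(\boldsymbol y^n,\boldsymbol y)\le1\qquad\text{for all } n \text{ and } \boldsymbol y\in\mathscr Y(\boldsymbol x^n).\tag{1}$$

## 3. Structured Pegasos algorithm

**3.1. Pegasos with the averaged sum loss.** Start from $\mathbf w_1=\mathbf 0$. In round $n$, the *prediction* $\widehat{\boldsymbol y}_n$ is any maximizer of $\mathbf w_n^{\mathsf T}\mathbf F(\boldsymbol x^n,\boldsymbol y)$, and its cost is $L_n=L(\boldsymbol y^n,\widehat{\boldsymbol y}_n)$. The algorithm then selects a non-empty set $B_n\subseteq\mathscr Y(\boldsymbol x^n)$. In the *restricted* version, $B_n$ is a subset of

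$$S_n=\{\boldsymbol y\in\mathscr Y(\boldsymbol x^n):\ \ell_n(\mathbf w_n,\boldsymbol y)\ge\ell_n(\mathbf w_n,\widehat{\boldsymbol y}_n)\}.$$

With $B_n^+=\{\boldsymbol y\in B_n:\ell_n(\mathbf w_n,\boldsymbol y)>0\}$, define

$$h_n(\mathbf u)=\frac1{|B_n|}\sum_{\boldsymbol y\in B_n}\ell_n(\mathbf u,\boldsymbol y),\qquad \mathbf g_n=\frac1{|B_n|}\sum_{\boldsymbol y\in B_n^+}\Delta\mathbf F_n(\boldsymbol y).$$

The update is

$$\mathbf w_{n+1}=s_n\Bigl[\Bigl(1-\frac1n\Bigr)\mathbf w_n+\frac{\mathbf g_n}{\lambda n}\Bigr].\tag{2}$$

Here $s_n=1$, unless the optional projection is used and the bracket has norm greater than $1/\sqrt\lambda$. In that case $s_n\in(0,1)$ is the factor that makes $\|\mathbf w_{n+1}\|=1/\sqrt\lambda$.

By (1), we have $\|\mathbf g_n\|\le R$ and $h_n(\mathbf 0)\le1$. Since $h_n$ is convex and non-negative,

$$h_n(s\mathbf u)\le s\,h_n(\mathbf u)+(1-s)h_n(\mathbf 0)\le h_n(\mathbf u)+1-s,\qquad 0\le s\le1.\tag{3}$$

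**3.2. Perceptron form.** Put $\mathbf v_n=\lambda n\,\mathbf w_{n+1}$. Then $\mathbf v_0=\mathbf 0$, and (2) becomes

$$\mathbf z_n=\mathbf v_{n-1}+\mathbf g_n,\qquad \mathbf v_n=s_n\mathbf z_n,$$

where $\|\mathbf v_n\|^2=\lambda n^2$ whenever $s_n<1$.

## 4. Theoretical analysis

We begin with the inequality for a single example. The case $\theta=1$ is the familiar one, and the point is that smaller values are allowed.

**Lemma 1.** *If $B_n\subseteq S_n$, then for every vector $\mathbf u$ and every $\theta\in[0,1]$,*

$$(\theta\mathbf w_n-\mathbf u)^{\mathsf T}\mathbf g_n\le h_n(\mathbf u)-L_n.$$

*Proof.* Write $m(\boldsymbol y)=\mathbf w_n^{\mathsf T}\Delta\mathbf F_n(\boldsymbol y)$. The prediction minimizes $m$, and $m(\boldsymbol y^n)=0$. Hence, for $\boldsymbol y\in B_n\subseteq S_n$,

$$L_n\le\ell_n(\mathbf w_n,\widehat{\boldsymbol y}_n)+m(\widehat{\boldsymbol y}_n)\le\ell_n(\mathbf w_n,\boldsymbol y)+\min\{0,m(\boldsymbol y)\}.$$

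If $\boldsymbol y\notin B_n^+$, this gives $L_n\le0\le\ell_n(\mathbf u,\boldsymbol y)$. If $\boldsymbol y\in B_n^+$, then, since $\min\{0,m\}\le(1-\theta)m$, it gives

$$L_n\le L(\boldsymbol y^n,\boldsymbol y)-\theta\,m(\boldsymbol y)\le\ell_n(\mathbf u,\boldsymbol y)+(\mathbf u-\theta\mathbf w_n)^{\mathsf T}\Delta\mathbf F_n(\boldsymbol y).$$

Averaging over $B_n$ proves the lemma. ■

**Theorem 1.** *Assume (1) and let $B_n\subseteq S_n$ for all $n$. Then, with or without projection, every vector $\mathbf u$ satisfies*

$$\sum_{n=1}^N L(\boldsymbol y^n,\widehat{\boldsymbol y}_n)\le\frac\lambda2N\|\mathbf u\|^2+\frac{R^2(1+\ln N)}{2\lambda}+\sum_{n=1}^N\frac1{|B_n|}\sum_{\boldsymbol y\in B_n}\ell_n(\mathbf u,\boldsymbol y).\tag{4}$$

*Proof.* Put $d_n=L_n-R^2/(2\lambda n)$ and

$$\Phi_n(\mathbf v,\mathbf u)=\frac{\|\mathbf v\|^2}{2\lambda n}-\mathbf u^{\mathsf T}\mathbf v,\qquad E_n(\mathbf u)=\sum_{t=1}^n\bigl(h_t(\mathbf u)-d_t\bigr),$$

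with $\Phi_0=E_0=0$. We show by induction, starting from the trivial case $n=0$, that

$$\Phi_n(\mathbf v_n,\mathbf u)\le E_n(\mathbf u)\qquad\text{for all }\mathbf u.\tag{5}$$

Expanding the square and applying Lemma 1 with $\theta=(n-1)/n$, we get

$$\begin{aligned}\Phi_n(\mathbf z_n,\mathbf u)&=\Phi_n(\mathbf v_{n-1},\mathbf u)+\Bigl(\frac{n-1}{n}\mathbf w_n-\mathbf u\Bigr)^{\mathsf T}\mathbf g_n+\frac{\|\mathbf g_n\|^2}{2\lambda n}\\&\le\Phi_{n-1}(\mathbf v_{n-1},\mathbf u)+h_n(\mathbf u)-d_n.\end{aligned}\tag{6}$$

By the induction hypothesis, $\Phi_n(\mathbf z_n,\mathbf u)\le E_n(\mathbf u)$ for all $\mathbf u$. If $s_n=1$, this is (5).

If $s=s_n<1$, we use the same inequality at $s\mathbf u$. Since $\mathbf v_n=s\mathbf z_n$ and $\|\mathbf v_n\|^2=\lambda n^2$,

$$\Phi_n(\mathbf v_n,\mathbf u)=\Phi_n(\mathbf z_n,s\mathbf u)-n\,\frac{1-s^2}{2s^2}\le E_n(s\mathbf u)-n(1-s)\le E_n(\mathbf u).$$

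The first inequality uses $1+s\ge2s^2$, and the second is (3) summed over the first $n$ rounds. This proves (5).

Finally, completing the square gives

$$0\le\frac{\lambda N}2\|\mathbf w_{N+1}-\mathbf u\|^2=\frac{\lambda N}2\|\mathbf u\|^2+\Phi_N(\mathbf v_N,\mathbf u)\le\frac{\lambda N}2\|\mathbf u\|^2+E_N(\mathbf u),$$

and (4) follows from $\sum_{n=1}^N1/n\le1+\ln N$. ■

Theorem 2 of Mančev and Todorović (2014) is (4) for one vector, the minimizer $\mathbf u=\mathbf w^*$ of the regularized averaged sum risk, and with $R^2$ replaced by

$$c=\begin{cases}(\sqrt\lambda+R)^2&\text{with projection,}\\ 4R^2&\text{without projection.}\end{cases}$$

Since $R^2\le c$ in both cases, their theorem is now proved in full.

The rest of this section collects by-products. The regret bound that served as an intermediate step in the original proof (Theorem 1 of that paper) was not needed above. It follows from the same induction, again for every $\mathbf u$.

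**Theorem 2.** *Assume (1), let the non-empty sets $B_n$ be arbitrary, and put $f_n(\mathbf w)=\frac\lambda2\|\mathbf w\|^2+h_n(\mathbf w)$. Then every vector $\mathbf u$ satisfies*

$$\sum_{n=1}^Nf_n(\mathbf w_n)\le\sum_{n=1}^Nf_n(\mathbf u)+\frac{c(1+\ln N)}{2\lambda}.$$

*Proof.* Expanding $\mathbf z_n=\lambda n\mathbf w_n+(\mathbf g_n-\lambda\mathbf w_n)$ gives

$$\Phi_n(\mathbf z_n,\mathbf u)-\Phi_{n-1}(\mathbf v_{n-1},\mathbf u)=(\mathbf w_n-\mathbf u)^{\mathsf T}\mathbf g_n-\frac\lambda2\|\mathbf w_n\|^2+\frac{\|\mathbf g_n-\lambda\mathbf w_n\|^2}{2\lambda n}.$$

The first term on the right is at most $h_n(\mathbf u)-h_n(\mathbf w_n)$, because $-\mathbf g_n$ is a sub-gradient of $h_n$ at $\mathbf w_n$. Induction in (2) gives $\lambda\|\mathbf w_n\|\le R$, and with projection we also have $\lambda\|\mathbf w_n\|\le\sqrt\lambda$. Thus $\|\mathbf g_n-\lambda\mathbf w_n\|^2\le c$.

The inequality in (6) therefore holds with $d_n=f_n(\mathbf w_n)-c/(2\lambda n)$. The argument after (6) does not depend on the values of $d_n$, so $E_N(\mathbf u)\ge-\lambda N\|\mathbf u\|^2/2$, and the claim follows. ■

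We can also compare with the max-margin loss $\ell_n^{\mathrm{MM}}(\mathbf u)=\max_{\boldsymbol y}\ell_n(\mathbf u,\boldsymbol y)$, and drop the logarithm when there is no projection.

**Corollary 1.** *Under the conditions of Theorem 1, the algorithm without projection satisfies, for every $\mathbf u$,*

$$\sum_{n=1}^NL(\boldsymbol y^n,\widehat{\boldsymbol y}_n)\le\frac\lambda2N\|\mathbf u\|^2+\frac{R^2}{2\lambda}+\sum_{n=1}^Nh_n(\mathbf u).\tag{7}$$

*In both (4) and (7), the last term may be replaced by $\sum_{n=1}^N\ell_n^{\mathrm{MM}}(\mathbf u)$.*

*Proof.* Now $\mathbf v_n=\mathbf v_{n-1}+\mathbf g_n$, and we use $\Phi_N$ in every round. Expanding as in (6) and applying Lemma 1 with $\theta=(n-1)/N$ gives

$$\Phi_N(\mathbf v_n,\mathbf u)-\Phi_N(\mathbf v_{n-1},\mathbf u)\le h_n(\mathbf u)-L_n+\frac{R^2}{2\lambda N}.$$

Sum over $n$ and use $\Phi_N(\mathbf v_N,\mathbf u)\ge-\lambda N\|\mathbf u\|^2/2$. The last assertion holds because $h_n\le\ell_n^{\mathrm{MM}}$. ■

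Equality can occur in (7). Let each example have one wrong structure, of cost 1 and with $\Delta\mathbf F_n=R\mathbf e_n$, where the vectors $\mathbf e_n$ are orthonormal. Let $B_n$ consist of that structure. The two scores tie in every round, so all $N$ predictions may be wrong. For $\lambda=R^2/N$ and $\mathbf u=R^{-1}\sum_n\mathbf e_n$, the right-hand side of (7) is also $N$.

## 5. Conclusion

The prediction loss bound for restricted Pegasos can be proved in the same way as a perceptron mistake bound, by expanding one square per round. Lemma 1 controls the cross term, and rescaling the comparison vector handles the projection. No property of the optimal parameters is used. As a result, the bound holds for every comparison vector, with the single constant $R^2$ in place of $(\sqrt\lambda+R)^2$ and $4R^2$.

## References

Collins, M. (2002). Discriminative training methods for hidden Markov models: Theory and experiments with perceptron algorithms, *Proceedings of the Conference on Empirical Methods in Natural Language Processing*, pp. 1–8.

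Hazan, E., Agarwal, A. and Kale, S. (2007). Logarithmic regret algorithms for online convex optimization, *Machine Learning* **69**(2–3): 169–192.

Lacoste-Julien, S., Schmidt, M. and Bach, F. (2012). A simpler approach to obtaining an O(1/t) convergence rate for the projected stochastic subgradient method, *arXiv preprint*, arXiv:1212.2002.

Mančev, D. and Todorović, B. (2014). A primal sub-gradient method for structured classification with the averaged sum loss, *International Journal of Applied Mathematics and Computer Science* **24**(4): 917–930, DOI: 10.2478/amcs-2014-0067.

Mohri, M. and Rostamizadeh, A. (2013). Perceptron mistake bounds, *arXiv preprint*, arXiv:1305.0208.

Novikoff, A.B.J. (1962). On convergence proofs on perceptrons, *Proceedings of the Symposium on the Mathematical Theory of Automata*, Vol. 12, pp. 615–622.

Panagiotakopoulos, C. and Tsampouka, P. (2013). The stochastic gradient descent for the primal L1-SVM optimization revisited, *arXiv preprint*, arXiv:1304.6383.

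Ratliff, N.D., Bagnell, J.A. and Zinkevich, M.A. (2006). Subgradient methods for maximum margin structured learning, *ICML Workshop on Learning in Structured Output Spaces, Pittsburgh, PA, USA*.

Shalev-Shwartz, S. and Kakade, S.M. (2008). Mind the duality gap: Logarithmic regret algorithms for online optimization, *Advances in Neural Information Processing Systems 21*, pp. 1457–1464.

Shalev-Shwartz, S., Singer, Y., Srebro, N. and Cotter, A. (2011). Pegasos: Primal estimated sub-gradient solver for SVM, *Mathematical Programming* **127**(1): 3–30.

van der Hoeven, D. (2020). Exploiting the surrogate gap in online multiclass classification, *arXiv preprint*, arXiv:2007.12618.
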